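# The Price of a Hidden Basis: Data–Memory–Context Scaling in Autoregressive Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits does a predictor need if nobody tells it which directions of its input matter? The data–memory law of Yang and Li gives these directions to the decoder for free. We embed Gaussian features by an unknown rotation and charge the learned state for everything it retains about that rotation. For $n$ training blocks, $B$ learned bits, $K$ context tokens and embedding noise of energy $\nu$, we prove the minimax law

$$
\mathfrak R(n,B,K)\asymp\min_{0\le m\le B}\Big\{T(m)+\frac mn+\nu\,\frac mB\min\Big(1,\frac mK\Big)\Big\},
$$

where $T(m)$ is the energy beyond the $m$ leading features. The law holds in high dimension for every doubling spectrum, and its converse covers all encoders and all decoders. With one noisy token, a bit is worth only as much as a sample. A long context restores the public-basis law, although the added tokens are unlabeled and independent of the target. The optimal decoder uses them to denoise its own stored weights. For one token we also treat general covariances. In the standard power-law model, no $B$-bit predictor has a better exponent than $B$ random features.

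## 1 Introduction

A stored predictor has two jobs. It must locate the informative features in its input, and it must remember what each feature predicts. Classical theories of quantized estimation charge only for the second job, because encoder and decoder share a coordinate system. A learned representation is not shared in advance. What does it cost?

Yang and Li (2026) give the benchmark. In their source, coordinate $i$ has predictive energy $q_i$, and the minimax excess cross-entropy has order

$$
\Phi(1/n)+D_q(B),\qquad \Phi(t)=\sum_i\min\{q_i,t\},\qquad D_q(B)=\inf_{b_i\ge0,\ \sum_i b_i\le B}\sum_iq_i4^{-b_i}. \tag{1.1}
$$

For $q_i\asymp i^{-(1+\chi)}$ this is $n^{-\chi/(1+\chi)}+B^{-\chi}$. Hence $n^{1/(1+\chi)}$ bits retain all that $n$ samples can teach. Their decoder knows every coordinate, and they list learned representations among the open directions.

We keep their block structure, loss and state constraint. We replace one-hot tokens by Gaussian feature vectors with the same second moments, add uninformative noise directions, and apply an unknown rotation. Neither the noise nor the rotation changes (1.1) alone. Together they change the memory exponent, and they make context length a resource.

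For the same power law and unit noise, the memory term has three phases.

| Context length | Memory term |
|---|---|
| $K\le B^{1/(1+\chi)}$ | $B^{-\chi/(1+\chi)}$ |
| $B^{1/(1+\chi)}\le K\le B^{1+\chi}$ | $(BK)^{-\chi/(2+\chi)}$ |
| $K\ge B^{1+\chi}$ | $B^{-\chi}$ |

In the first phase, memory must grow linearly with the data. In the second, doubling the context is worth as much as doubling the memory. The public-basis law is the third phase.

- **A three-resource law.** Theorem 3.1 determines the minimax risk up to constants, uniformly in $n$, $B$, $K$ and the noise level. Mixing tokens saves a polynomial factor in memory, even though the target depends on one known token.
- **Memory exponents for every architecture.** Theorem 3.3 treats one token with general covariance and radii. Sources with the same energy spectrum can have different memory exponents, and the saturation of random-feature models is an information limit.

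Both converses rest on one lemma. A short description of a rotation reveals little about the image of a diffuse random vector, whatever the decoder computes.

## 2 Related Work

**Scaling laws.** Kaplan et al. (2020) and Hoffmann et al. (2022) measured how loss depends on data and model size. Solvable accounts usually train a linear model on random projections of power-law Gaussian features (Maloney et al., 2022; Bordelon et al., 2024; Paquette et al., 2024). Their size exponents belong to that architecture. Jeon and Van Roy (2022) obtain a linear relation between data and size by optimizing an upper bound. Our lower bounds constrain only the number of stored bits.

**Finite-rate estimation.** Zhu and Lafferty (2014) and Yang and Li (2026) work in public coordinates. Saha et al. (2022) bound the error of quantized estimates of a linear model. Martinian et al. (2008) study distortion weights known only to the encoder.

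The closest coding result is that of Harbuzova, Ordentlich and Polyanskiy (2026). They show that hiding the input covariance from the decoder costs at most $0.11$ bit per dimension for isotropic Gaussian weights. They also compute the distortion of an isotropic Gaussian codebook at a fixed weight vector. We use their codebook, and Lemma B.4 is a nonasymptotic, constant-factor form of that calculation. Our budgets are far below one bit per dimension. Our additions are the converse for arbitrary decoders and the dependence on data and context.

**Communication and entropy inequalities.** Hadar et al. (2019) prove that estimating one correlation from $B$ communicated bits has squared error of order $1/B$. This is the one-feature analogue of our first phase. From their local bound we borrow the idea of revealing a large component of the input. Our entropy inequality, Lemma B.1, is the entropic form of a Brascamp–Lieb inequality of Barthe et al. (2011, Proposition 9), which builds on Carlen et al. (2004). A random eigenbasis is also used in arXiv:2612.08755, to bound the storage of a preconditioner.

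**Unlabeled context.** Maulen-Soto and Boyer (2026) study attention as a mechanism for principal component analysis. Our decoder performs such an analysis across its context. We show how much memory this saves, and that no other use of the context saves more than a further constant factor in risk.

*Table 1. Closest results.*

| Study | Basis at the decoder | Decoder | Conclusion |
|---|---|---|---|
| Yang and Li | Public | Arbitrary | Data–memory law (1.1) |
| Paquette et al. | Random projection | Linear | Size exponent of that model |
| Harbuzova et al. | Hidden | Linear | Bounded overhead per dimension |
| Hadar et al. | One hidden direction | Arbitrary | Error of order $1/B$ |
| This work | Hidden | Arbitrary, with context | Minimax law in $(n,B,K)$ |

## 3 The Hidden-Basis Source: Minimax Risk and Exponents

### Problem setup

**Features and unknown knowledge.** A public profile consists of variances $s_1,\dots,s_N\ge0$ with $\sum_is_i\le2$ and radii $0\le R_i\le R$. Put $\Sigma=\operatorname{diag}(s)$, $\|w\|_\Sigma^2=w^\top\Sigma w$ and $q_i=s_iR_i^2$. The unknowns are a vector $\theta$ with $|\theta_i|\le R_i$ and an orthogonal matrix $U\in O(N)$.

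**One prediction block.** Draw $v_1,\dots,v_K$ independently from $\mathcal N(0,\Sigma)$. The observed candidates are the columns $x_k=Uv_k$ of a matrix $X$. As in the value experiment of Yang and Li, the relevant candidate is revealed, and we list it first. The next token is

$$
Y\sim\operatorname{Bernoulli}\big(\sigma(\langle\theta,v_1\rangle)\big),\qquad \sigma(z)=(1+e^{-z})^{-1}.
$$

**Loss and the state constraint.** Encoder and decoder share a seed $\omega$ that is independent of the source. The encoder maps $n$ independent blocks to a state $S$ with at most $2^B$ values. The decoder is any measurable function of $(S,\omega,X)$ that predicts $Y$ on a fresh block. Let $\mathfrak R(n,B,K)$ be the smallest worst-case expected excess cross-entropy, where the worst case is over $(U,\theta)$. Throughout, $n,B,K$ are positive integers, and information is measured in nats.

**Noisy embeddings.** Let $p_1\ge\dots\ge p_d>0$ sum to one, and let $\nu\in[0,1]$. The *noisy source* has $N=2d$. Its first $d$ coordinates have variances $p_i$ and radius $R>0$. Its last $d$ coordinates have variance $\nu/d$ and radius zero. Write

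$$
T(m)=\sum_{i>m}p_i,\qquad \varphi(m)=\frac\nu B\min\Big(1,\frac mK\Big).
$$

The spectrum is *$\Lambda$-doubling* if $p_i\le\Lambda p_{2i}$ whenever $2i\le d$. Power laws, broken power laws and their logarithmic corrections are doubling.

### 3.1 Data, Memory and Context Set One Cutoff

**Theorem 3.1 (Three-resource law).** *Consider the noisy source with a $\Lambda$-doubling spectrum. There is $C_0=C_0(R,\Lambda)$ such that, whenever $d\ge C_0(n^2+KB^2)$,*

$$
\boxed{\ \mathfrak R(n,B,K)\asymp_{R,\Lambda}\min_{0\le m\le B}\Big\{T(m)+\frac mn+m\varphi(m)\Big\}.\ } \tag{3.1}
$$

The integer $m$ counts the retained features. Each pays $1/n$ for estimation and $\varphi(m)$ for being located in the input.

For doubling spectra $D_q(B)\asymp T(B)$, so (3.1) reduces to (1.1) at $\nu=0$. The law (1.1) also holds for every $\nu$ if $U$ is public, since the noise can then be projected away. Thus $m\varphi(m)$ is the price of the hidden basis.

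**Corollary 3.2 (Scaling exponents).** *If also $p_i\asymp i^{-(1+\chi)}$ with $\chi>0$, and $\nu=1$, then*

$$
\mathfrak R(n,B,K)\asymp n^{-\frac\chi{1+\chi}}+B^{-\chi}+\min\Big\{B^{-\frac\chi{1+\chi}},\,(BK)^{-\frac\chi{2+\chi}}\Big\}.
$$

*With $m_n=n^{1/(1+\chi)}$, the data-limited rate is attained exactly when*

$$
B\gtrsim m_n+n\min(1,m_n/K).
$$

The converse for $K=1$ applies to every decoder that reads only the relevant token, however it was trained. Such a decoder needs order $n$ bits. A decoder that also reads $n$ unlabeled tokens needs only order $n^{1/(1+\chi)}$.

### 3.2 Why the Energy Spectrum No Longer Identifies Memory Scaling

For a general profile and $\lambda>0$, define

$$
\Psi(\lambda)=\sum_iR_i^2\min\{s_i,\lambda\},\qquad r(\lambda)=\sum_i\min\{1,s_i/\lambda\},\qquad \gamma(\lambda)=\sum_i\ln(1+s_i/\lambda).
$$

Here $\Psi(\lambda)$ is the predictive energy below input resolution $\lambda$, and $r(\lambda)$ is the effective dimension at that resolution. Estimation error will be measured by

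$$
\mathcal E(n,\ell)=\sum_iq_ie^{-s_i/\ell}+\frac1n\Big(1+\sum_i\min\{1,s_i/\ell\}^2\Big).
$$

**Theorem 3.3 (One token, general covariance).** *Suppose the second largest variance is at least $\rho>0$ times the largest. There are $c,C>0$, depending only on $R$ and $\rho$, such that for all $\lambda>0$:*

1. *If $r(\lambda)\ge CB$, then $\mathfrak R(n,B,1)\ge c\{\Phi(1/n)+\Psi(\lambda)\}$.*
2. *If $\min(n,B)\ge C(1+\gamma(\lambda))$, then $\mathfrak R(n,B,1)\le C\{\mathcal E(n,\ell)+\Psi(\lambda)\}$ for every $\ell\ge C/n$.*

The thresholds $r$ and $\gamma$ differ by at most a logarithmic factor. For power laws they have the same order. Both count every input direction, including those that predict nothing.

**Corollary 3.4 (Same energies, different memory laws).**

1. *In the noisy source, fix $\nu>0$ and suppose $p_2\ge\rho p_1$. No doubling is required. For $d\ge C(n^2+B)$, with constants depending on $R,\rho,\nu$,*
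$$
\mathfrak R(n,B,1)\asymp\Phi(1/n)+\Phi(1/B).
$$
2. *Let $s_i\asymp i^{-a}$ and $q_i\asymp i^{-(1+\chi)}$, where $1<a\le1+\chi$. For $N\ge C(n+B)$,*
$$
\mathfrak R(n,B,1)\asymp n^{-\frac\chi{1+\chi}}+\begin{cases}B^{-\chi},&\chi<a,\\ B^{-a}\ln(eB),&\chi=a,\\ B^{-a},&\chi>a.\end{cases}
$$

In the first part, data and memory enter through the same function. Under a budget on $nB$, the choice $n\asymp B$ is therefore optimal for every such spectrum.

In the second part, the memory exponent is $\min(a,\chi)$. This is the size exponent that Paquette et al. (2024) find for random features. Learning the features cannot improve it once their storage is counted.

### 3.3 What a Finite State Cannot See

**Lemma 3.5 (Diffuse frames).** *Let $U$ be Haar distributed on $O(N)$, and let $M$ satisfy $I(M;U)\le J$. Fix a subspace $F$. For a fixed matrix $w$ with $K$ columns in $F^\perp$, let $P_w$ be the law of $(M,U|_F,Uw)$.*

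*Let $W$ have $K$ independent $\mathcal N(0,\Gamma)$ columns in $F^\perp$. Suppose the eigenvalues of $\Gamma$, after removing the $K-1$ largest, sum to at least $r\|\Gamma\|_{\rm op}>0$. Then there are laws $Q_w$, depending on $w$ only through $w^\top w$, such that*

$$
\mathbb E\,\mathrm{KL}(P_W\|Q_W)\le 2KJ/r.
$$

The decoder always sees the Gram matrix of its tokens. The lemma limits what the state can add to it.

To prove the converse of Theorem 3.1, we give each feature beyond the $m$th a random sign, common to all $K$ tokens. The Gram matrix does not change. The state reveals about $KBp_m/\nu$ nats about these signs, whereas predicting their contribution requires order $\min(m,K)$ nats. The two quantities meet at $p_m\asymp\varphi(m)$.

## 4 Learning the Context Decoder

Fix a cutoff $m$. Put $b=\lfloor\min(n,B)/64\rfloor$ and $\tau^2=4R^2m/b$. The seed generates $2^b$ independent codewords from $\mathcal N(0,\tau^2I)$, and the state is the index of one codeword $g$.

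**Denoising across tokens.** For a matrix $X$ with $L$ columns, let $\Pi_X$ project $\mathbb R^L$ onto the top $\min(2m,L)$ eigenvectors of $X^\top X$. The predicted logit is

$$
\widehat z=\sum_{k=1}^K(\Pi_X)_{1k}\,\langle g,x_k\rangle. \tag{4.1}
$$

This has the form of attention. Scalar values are mixed by weights computed from pairwise token scores, with a spectral projection in place of the softmax. The mixing weights use no learned bits.

A good codeword matches $U\theta$ on the leading features and is essentially random elsewhere. Each value $\langle g,x_k\rangle$ therefore carries noise of variance about $\nu\tau^2$. The signal in the $K$ values lies near a subspace of dimension $2m$, so the projection reduces the noise by a factor of order $\min(1,m/K)$.

**Learning and storing the weights.** On the first half of the data, averaged stochastic gradient descent gives an unquantized estimate $\widehat\theta$ of $U\theta$ (Lemma B.3). Collect one token from each of the other $L=\lfloor n/2\rfloor$ blocks in a matrix $X$. Store the index of

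$$
\widehat g\in\operatorname*{argmin}_g\ \|\Pi_XX^\top g-X^\top\widehat\theta\|. \tag{4.2}
$$

**Proposition 4.1 (Realization).** *Under the assumptions of Theorem 3.1, there is $c=c(R,\Lambda)\in(0,1)$ such that, for $1\le m\le c\min(n,B)$, this learner has excess risk $\lesssim T(m)+m/n+m\varphi(m)$ for every $(U,\theta)$.*

## 5 Conclusion

When a predictor must store its own coordinate system, the cost of memory depends on the directions it has to ignore as well as on those it has to learn. Diffuse noise makes a bit no more valuable than a sample. Unlabeled context supplies part of the missing geometry at prediction time. Formula (3.1) gives the exchange rate between the three resources and contains the public-basis law as its long-context limit.

# Appendix

## A Discussion and Scope

**Dimension.** The results concern inputs whose dimension exceeds the bit budget. Some such condition is necessary, since a large enough state can store $U\theta$ entry by entry. The converse in Theorem 3.1 uses only $d\ge C_0KB$. We have not optimized the condition for the upper bound.

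**Model and computation.** The converses use continuous features, and we make no claim about hidden one-hot codes. The route is revealed, which only strengthens the lower bounds. The encoder (4.2) searches exponentially many codewords, so the law concerns information and not training time. The rule $n\asymp B$ has the form reported by Hoffmann et al. (2022), but we do not claim that it explains their measurements.

**Compression bounds.** The hidden-basis converses use the state only through $I(M;U)$. They therefore also apply to a PAC-Bayes posterior whose expected divergence from a source-independent prior is at most $B$. In Corollary 3.4(1) with a power law, every posterior that attains the minimax data rate has worst-case expected divergence $\Omega(n)$. Livni and Moran (2020) prove a different limitation of PAC-Bayes bounds, for thresholds.

**Open directions.** The context law for unequal radii, the regime $B\asymp d$, and an efficient encoder remain open.

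## B Proofs for the Main Results

Constants depend only on the parameters named in the result being proved.

### B.1 Elementary bounds

Pinsker's inequality and $\sigma'\le1/4$ give

$$
2(\sigma(z)-\sigma(z'))^2\le\mathrm{KL}\big(\operatorname{Ber}(\sigma(z))\,\|\,\operatorname{Ber}(\sigma(z'))\big)\le(z-z')^2/8. \tag{B.1}
$$

Let $\alpha,\beta$ be centered and jointly Gaussian, with $\alpha$ and $\alpha+\beta$ of variance at most $2R^2$. Then

$$
\mathbb E[(\sigma(\alpha+\beta)-\sigma(\alpha))\beta]\ge c_R\,\mathbb E\beta^2,\qquad c_R=\sigma'(5R)/2. \tag{B.2}
$$

Indeed, the left side is $\int_0^1\mathbb E[\sigma'(\alpha+t\beta)\beta^2]\,dt$. By Cauchy–Schwarz and Chebyshev, the event $|\alpha+t\beta|>5R$ carries at most a fraction $\sqrt6/5<1/2$ of $\mathbb E\beta^2$.

We use three standard Gaussian estimates (see Vershynin, 2018). Let $Z$ have $K$ independent $\mathcal N(0,\Gamma)$ columns. Let $\Xi$ be $d\times L$ with independent $\mathcal N(0,\nu/d)$ entries, where $L\le d$. Let $g$ range over $2^b$ vectors of law $\mathcal N(0,\tau^2I)$, where $b\ge1$, and let $A$ be a fixed matrix. Then

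$$
\begin{gathered}
\mathbb E\|Z\|_{\rm op}^2\lesssim\operatorname{tr}\Gamma+K\|\Gamma\|_{\rm op},\qquad
\mathbb E\|\Xi^\top\Xi-\nu I\|_{\rm op}\lesssim\nu\sqrt{L/d},\\
\mathbb E\max_g\|Ag\|^2\lesssim\tau^2\big(\|A\|_F^2+b\|A\|_{\rm op}^2\big).
\end{gathered} \tag{B.3}
$$

For a doubling spectrum and $1\le m\le d/4$,

$$
mp_m\le\Lambda T(m),\qquad T(m-1)\lesssim T(m)\lesssim T(2m),\qquad \sum_{i\le m}\ln(p_i/p_m)\lesssim m. \tag{B.4}
$$

The first bound follows from $T(m)\ge mp_{2m}$. The second follows from the first and from $T(m)-T(2m)\le\Lambda mp_{2m}$. The third follows from $p_i/p_m\le\Lambda^{1+\log_2(m/i)}$. Since $T(0)=1$, we also get $T(m)\gtrsim m^{-C}$.

### B.2 The diffuse-frame lemma

**Lemma B.1.** *Let $U$ be Haar on $O(N)$. Let $u$ be a random unit vector, independent of $(M,U)$, with $\mathbb Euu^\top\preceq\eta I$. Then $I(M;Uu\mid u)\le2\eta I(M;U)$.*

*Proof.* We give the heat-flow argument for completeness. The case $N=1$ is trivial. For a density $f$ on $O(N)$, put $\operatorname{Ent}f=\int f\ln f$. Let $f^u(U)$ be the average of $f(UH)$ over orthogonal $H$ fixing $u$. It is the density of $Uu$, viewed as a function on the group. By conditioning on $M$, it suffices to prove

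$$
\mathbb E_u\operatorname{Ent}f^u\le2\eta\operatorname{Ent}f.
$$

Smoothing and mixing with the constant density do not increase entropy, and entropy is lower semicontinuous. So we may assume that $f$ is smooth and positive.

Let $\nabla f(U)$ be the antisymmetric matrix with entries $\frac d{ds}f(Ue^{s(e_ie_j^\top-e_je_i^\top)})|_{s=0}$. Let $f_t$ be the heat flow of the associated bi-invariant Laplacian. It commutes with $f\mapsto f^u$ and satisfies

$$
-\frac d{dt}\operatorname{Ent}f_t=\frac12\int\frac{\|\nabla f_t\|_F^2}{f_t}.
$$

The matrix $\nabla f_t^u$ vanishes on $u^\perp\times u^\perp$, so $\frac12\|\nabla f_t^u\|_F^2=\|(\nabla f_t^u)u\|^2$. The gradient of $U\mapsto f_t(UH)$ is $H\,\nabla f_t(UH)\,H^\top$, and $H^\top u=u$. Convexity of $(y,h)\mapsto\|y\|^2/h$ therefore gives

$$
-\frac d{dt}\operatorname{Ent}f_t^u\le\int\frac{\|(\nabla f_t)u\|^2}{f_t}.
$$

The average of the right side over $u$ is at most $\eta\int\|\nabla f_t\|_F^2/f_t=-2\eta\frac d{dt}\operatorname{Ent}f_t$. Integrate over $t\ge0$. The sphere is connected, so $\operatorname{Ent}f_t^u\to0$, while $\operatorname{Ent}f_t\ge0$. ∎

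We apply this to Gaussian directions. For $w\sim\mathcal N(0,\Gamma)$ with $\Gamma\ne0$,

$$
\mathbb E\frac{ww^\top}{\|w\|^2}\preceq\frac{\|\Gamma\|_{\rm op}}{\operatorname{tr}\Gamma}\,I. \tag{B.5}
$$

To see this, let $\Gamma_1\ge\Gamma_2\ge\cdots$ be the eigenvalues. The left side is diagonal in the eigenbasis, with entries

$$
\delta_i=\int_0^\infty\frac{\Gamma_i}{1+2t\Gamma_i}\prod_j(1+2t\Gamma_j)^{-1/2}\,dt.
$$

Hence $\delta_1\Gamma_i/\Gamma_1\le\delta_i\le\delta_1$. Since $\sum_i\delta_i=1$, we get $\delta_1\le\Gamma_1/\operatorname{tr}\Gamma$.

**Proof of Lemma 3.5.** Given $U|_F$, let $U'$ be a uniform orthogonal extension of it, drawn independently of $M$. Let $Q_w$ be the law of $(M,U|_F,U'w)$. Two matrices with columns in $F^\perp$ and equal Gram matrices differ by an orthogonal map of $F^\perp$. So $Q_w$ depends only on $w^\top w$.

Put $F_k=F+\operatorname{span}(w_1,\dots,w_{k-1})$. Let $u_k$ be the normalized projection of $w_k$ onto $F_k^\perp$. For fixed $w$, the chain rule gives

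$$
\mathrm{KL}(P_w\|Q_w)=I(M;Uw\mid U|_F)=\sum_{k=1}^KI(M;Uu_k\mid U|_{F_k}).
$$

Now draw $w=W$ and condition on its first $k-1$ columns. The projection of the $k$th column is centered Gaussian. Its covariance has norm at most $\|\Gamma\|_{\rm op}$ and, by Ky Fan's inequality, trace at least $r\|\Gamma\|_{\rm op}$. By (B.5), $\mathbb Eu_ku_k^\top\preceq I/r$.

Given $U|_{F_k}$, the restriction of $U$ to $F_k^\perp$ is a fixed isometry composed with a Haar element of $O(F_k^\perp)$. Lemma B.1 bounds the mean of the $k$th term by $(2/r)\,I(M;U\mid U|_{F_k})\le2J/r$. ∎

### B.3 Lower bounds

**Lemma B.2 (Public basis).** *For every profile, $\mathfrak R(n,B,K)\gtrsim_R\Phi(1/n)+D_q(B)$, even if $U$ is known. In the noisy source, $D_q(B)\ge R^2T(B)/4$.*

*Proof.* Take $U=I$. Given the decoder's probability function $\widehat\pi(X)$, choose $\widetilde\theta$ in the box to minimize the $L^2$ distance between $\sigma(\langle\widetilde\theta,v_1\rangle)$ and $\widehat\pi$. By (B.2), Cauchy–Schwarz and the triangle inequality,

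$$
c_R\|\widetilde\theta-\theta\|_\Sigma\le\big\|\sigma(\langle\widetilde\theta,v_1\rangle)-\sigma(\langle\theta,v_1\rangle)\big\|_{L^2}\le2\big\|\widehat\pi-\sigma(\langle\theta,v_1\rangle)\big\|_{L^2}.
$$

By (B.1), it suffices to bound $\mathbb E\|\widetilde\theta-\theta\|_\Sigma^2$ from below.

On the cube $\theta_i=\pm\min\{R_i,(ns_i)^{-1/2}\}$, the data laws of adjacent vertices have divergence at most $1/2$, by (B.1). Assouad's lemma gives the term $\Phi(1/n)$.

For each seed, $\widetilde\theta$ takes at most $2^B$ values. The joint-codebook lemma of Yang and Li (2026) states that, for $\theta$ uniform on the box, every such reconstruction satisfies $\mathbb E\|\widetilde\theta-\theta\|_\Sigma^2\ge\frac2{\pi e}D_q(B)$.

Finally, at most $B$ coordinates can have $b_i\ge1$, and every other coordinate keeps at least a quarter of its energy. ∎

In the next two proofs, $\theta_i=R_i$ is fixed, $U$ is Haar, and $M=(S,\omega)$. Then $I(M;U)=I(S;U\mid\omega)\le B$. We bound the risk averaged over $U$, which we denote by $\mathcal R$.

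**Proof of the lower bound in Theorem 3.1.** We first show that there is $c_1>0$ such that

$$
1\le m\le B\ \text{ and }\ p_m\le c_1\varphi(m)\quad\Longrightarrow\quad\mathcal R\gtrsim T(m). \tag{B.6}
$$

The premise forces $\nu>0$.

*Step 1: hidden signs.* Let $V$ be a fresh $2d\times K$ latent matrix, and let $Z$ consist of its rows $m+1,\dots,d$. Multiply these rows by independent uniform signs $\varepsilon_i$ to obtain $V^\varepsilon$. This matrix has the law of $V$, so we may test the decoder on $X=UV^\varepsilon$. Put $\mathcal O=(M,X)$.

Apply Lemma 3.5 with $F=\operatorname{span}(e_1,\dots,e_m)$ and with $W$ the projection of $V$ onto $F^\perp$. Here $\|\Gamma\|_{\rm op}\le p_m+\nu/d$. After removing any $K-1$ eigenvalues, the remaining noise eigenvalues sum to at least $\nu/2$.

Row signs preserve $W^\top W$, so $Q_{W^\varepsilon}=Q_W$. For fixed $V$, the observation $\mathcal O$ is a function of a sample from $P_{W^\varepsilon}$, and this function does not depend on $\varepsilon$. Let $\iota(V)$ be the mutual information between $\varepsilon$ and $\mathcal O$ at that $V$. Then $\iota(V)\le\mathbb E_\varepsilon\mathrm{KL}(P_{W^\varepsilon}\|Q_W)$, and so

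$$
\mathbb E\,\iota(V)\le\bar I:=4KB\Big(\frac{p_m}\nu+\frac1d\Big).
$$

Independence of the signs and Pinsker's inequality give

$$
\mathbb E\big[\|\mathbb E[\varepsilon\mid\mathcal O,V]\|^2\bigm|V\big]\le2\iota(V).
$$

*Step 2: the tail logits are unpredictable.* Write the $K$ logits as $(V^\varepsilon)^\top\theta=\alpha+\beta$. Here $\alpha$ comes from the first $m$ rows and $\beta=RZ^\top\varepsilon$. Put

$$
z^2=\mathbb E\|\beta\|^2=KR^2T(m),\qquad\mu^2=\mathbb E\|\mathbb E[\beta\mid\mathcal O,V]\|^2.
$$

For $t>1$, the event $\|Z\|_{\rm op}^2>t\,\mathbb E\|Z\|_{\rm op}^2$ depends only on $V$ and has probability at most $1/t$. Since $\mathbb E\|\beta\|^4\le3z^4$, it contributes at most $\sqrt{3/t}\,z^2$ to $\mu^2$. On its complement, use Step 1 and (B.3). With (B.4), this gives

$$
\frac{\mu^2}{z^2}\le\sqrt{\frac3t}+Ct\Big(\frac1K+\frac{p_m}{T(m)}\Big)\bar I\le\sqrt{\frac3t}+\frac{C't\,\bar I}{\min(m,K)}\le\sqrt{\frac3t}+4C't\Big(\frac{p_m}{\varphi(m)}+\frac{KB}d\Big).
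$$

Choose $t$ large, and then $c_1$ small and $C_0$ large. We obtain $\mu\le c_Rz$.

*Step 3: prediction error.* Let $\widehat\pi_k$ be the decoder's output after columns $1$ and $k$ of $X$ are exchanged. Put

$$
f_k=\sigma(\alpha_k+\beta_k)-\sigma(\alpha_k),\qquad h_k=\widehat\pi_k-\sigma(\alpha_k),\qquad e^2=\mathbb E\|f-h\|^2.
$$

Exchangeability and (B.1) give $2e^2\le K\mathcal R$. The vector $h$ is a function of $(\mathcal O,V)$, and $\|f\|\le\|\beta\|/4$. By (B.2),

$$
c_Rz^2\le\mathbb E\langle f-h,\beta\rangle+\mathbb E\big\langle h,\mathbb E[\beta\mid\mathcal O,V]\big\rangle\le ez+(z/4+e)\mu\le2ez+c_Rz^2/4.
$$

Thus $e\ge3c_Rz/8$, which proves (B.6).

*Step 4: the cutoff.* Let $m_0\in\{0,\dots,B\}$ be maximal such that $p_j>c_1\varphi(j)$ for all $1\le j\le m_0$. By (B.4), $m_0\varphi(m_0)\lesssim T(m_0)$.

If $m_0<B$, apply (B.6) at $m_0+1$ and then (B.4). If $m_0=B$, apply Lemma B.2. In both cases

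$$
\mathfrak R\gtrsim T(m_0)+m_0\varphi(m_0).
$$

Lemma B.2 also gives $\mathfrak R\gtrsim T(m_1)+m_1/n$, where $m_1=\#\{i:p_i>1/n\}$. The objective in (3.1) at $m=\min(m_0,m_1)$ is at most the sum of these two bounds. ∎

**Proof of Theorem 3.3(1).** Lemma B.2 supplies $\Phi(1/n)$. Order the variances decreasingly. We may assume $\lambda\le s_2/2$, because lowering $\lambda$ to $s_2/2$ does not decrease $r$ and keeps at least a fraction $\rho/2$ of $\Psi$. Abbreviate $\Psi=\Psi(\lambda)$ and $r=r(\lambda)$.

*Two inputs of equal length.* Let $\Sigma_\lambda=\operatorname{diag}(\min\{s_i,\lambda\})$. Draw $y'\sim\mathcal N(0,\Sigma-\Sigma_\lambda)$ and $w'\sim\mathcal N(0,\Sigma_\lambda)$ independently. Set

$$
u=y'/\|y'\|,\qquad y=y'+\langle w',u\rangle u,\qquad w=w'-\langle w',u\rangle u.
$$

The vector $u$ is supported on $\{i:s_i>\lambda\}$, so $\Sigma_\lambda u=\lambda u$. Given $y'$, the vector $w$ is therefore independent of $y$ and has law $\mathcal N(0,\Sigma_\lambda-\lambda uu^\top)$. In particular, $y+w$ and $y-w$ both have law $\mathcal N(0,\Sigma)$.

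Condition on $(y',y)$ and apply Lemma 3.5 with $F=\operatorname{span}(u)$ and $K=1$. The covariance of $w$ has norm at most $\lambda$ and trace $\lambda(r-1)$. Let $\mathrm{TV}$ be the total variation distance between $P_w$ and $P_{-w}$. Since $Q_w=Q_{-w}$, Pinsker's inequality gives $\mathbb E\,\mathrm{TV}^2\le4B/(r-1)$.

Put $\Delta=\sigma(\langle\theta,y+w\rangle)-\sigma(\langle\theta,y-w\rangle)$. The two laws of the decoder's input overlap in mass at least $1-\mathrm{TV}$. Every prediction has squared errors summing to at least $\Delta^2/2$ against the two targets. So (B.1) gives

$$
\mathcal R\ge\tfrac12\mathbb E[\Delta^2(1-\mathrm{TV})]\ge\tfrac12\mathbb E\Delta^2-\big(\mathbb E\Delta^4\cdot B/(r-1)\big)^{1/2}. \tag{B.7}
$$

*The two targets differ.* Let $\beta=\langle\theta,w\rangle$. By (B.5) and $s_2-\lambda\ge\rho s_1/2$, we have $\mathbb Euu^\top\preceq(1+\rho/2)^{-1}I$. Also $\lambda\sum_{s_i>\lambda}\theta_i^2\le\Psi$. Hence

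$$
\mathbb E\beta^2=\Psi-\lambda\,\mathbb E\langle\theta,u\rangle^2\ge\rho\Psi/3,\qquad\mathbb E\beta^4\le3\Psi^2.
$$

We always have $|\Delta|\le|\beta|/2$. We have $|\Delta|\ge2\sigma'(t)|\beta|$ unless one of the two logits exceeds $t$ in absolute value. That event has probability at most $4R^2/t^2$. For $t=21R/\rho$, it carries at most $\rho\Psi/6$ of $\mathbb E\beta^2$.

Thus $\mathbb E\Delta^2\gtrsim\Psi$ and $\mathbb E\Delta^4\lesssim\Psi^2$. For $r\ge CB$ with $C$ large, (B.7) gives $\mathcal R\gtrsim\Psi$. ∎

### B.4 Upper bounds

All procedures below are rotation equivariant in law, so we analyze them at $U=I$. The first lemma is a standard analysis of averaged least squares; compare Bach and Moulines (2013).

**Lemma B.3 (Unquantized estimate).** *For $n\ge6$ and $\ell\ge C/n$, there is an estimator that uses $\lceil n/2\rceil$ blocks and satisfies $\mathbb E\|\widehat\theta-\theta\|_\Sigma^2\lesssim_R\mathcal E(n,\ell)$.*

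*Proof.* Put $\theta^\circ=\mathbb E[\sigma'(\langle\theta,v\rangle)]\,\theta$. Gaussian integration by parts gives $\mathbb E[(Y-\frac12)v]=\Sigma\theta^\circ$. Let $k=\lfloor n/6\rfloor$ and $\eta=1/(k\ell)\le1/24$. Starting from $w_0=0$, run $2k$ steps of

$$
w_{t+1}=w_t-\eta\big(\langle w_t,v_t\rangle-Y_t+\tfrac12\big)v_t,
$$

where $v_t$ is the relevant token of a new block. Then

$$
w_{t+1}-\theta^\circ=(I-\eta\Sigma)(w_t-\theta^\circ)+\eta\zeta_t,
$$

where the $\zeta_t$ are martingale differences with $\mathbb E\zeta_{t,i}^2\le s_i(6\,\mathbb E\|w_t\|_\Sigma^2+\frac12)$.

Let $C_1=12\|\theta^\circ\|_\Sigma^2+1$. We claim that $\mathbb E\zeta_{t,i}^2\le C_1s_i$ for all $t$. If this holds before time $t$, unrolling the recursion gives $\mathbb E\|w_t\|_\Sigma^2\le\|\theta^\circ\|_\Sigma^2+2\eta C_1$. The claim at time $t$ follows because $\eta\le1/24$.

Let $\bar w$ be the mean of $w_{k+1},\dots,w_{2k}$. Its $i$th coordinate has bias at most $e^{-s_i/\ell}|\theta_i^\circ|$. Each $\zeta_{t,i}$ enters it with a coefficient between $0$ and $\min\{\eta,1/(ks_i)\}$. Therefore

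$$
\mathbb E\|\bar w-\theta^\circ\|_\Sigma^2\le\sum_iq_ie^{-s_i/\ell}+\frac{2C_1}k\sum_i\min\{1,s_i/\ell\}^2.
$$

It remains to undo the scaling. With $\xi$ standard normal, $\|\theta^\circ\|_\Sigma=\psi(\|\theta\|_\Sigma)$, where $\psi(t)=\mathbb E[\xi\sigma(t\xi)]$. The derivative $\psi'(t)=\mathbb E[\xi^2\sigma'(t\xi)]$ is bounded away from zero on $[0,\sqrt2R]$. So $\theta=h(\|\theta^\circ\|_\Sigma)\theta^\circ$ for a known bounded Lipschitz function $h$ on $[0,\infty)$.

Let $\widehat t$ be the root mean square of $\langle\bar w,v\rangle$ over $k$ fresh tokens. Then $\mathbb E(\widehat t-\|\bar w\|_\Sigma)^2\le2\,\mathbb E\|\bar w\|_\Sigma^2/k\lesssim1/n$. The estimator $\widehat\theta=h(\widehat t)\bar w$ has the stated error. ∎

In the noisy source with $d\ge n^2$, the noise coordinates contribute $O(n/d)=O(1/n)$ to $\mathcal E(n,C/n)$. Since $\sum_i\min\{p_i,1/n\}\ge1/n$, we obtain

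$$
\mathcal E(n,C/n)\lesssim\sum_i\min\{p_i,1/n\}\le T(m)+m/n\qquad\text{for every }m. \tag{B.8}
$$

**Lemma B.4 (Isotropic codebook).** *Fix vectors $\theta,w$ and numbers $\lambda,\tau>0$. Put*

$$
\kappa=\|w\|^2/\tau^2+\gamma(\lambda),\qquad\Delta=\|w-\theta\|_\Sigma^2+\tau^2\lambda r(\lambda).
$$

*For $2^b$ independent codewords $g\sim\mathcal N(0,\tau^2I)$,*

$$
\mathbb E\min_g\|g-\theta\|_\Sigma^2\le2\Delta+\big(\|\theta\|_\Sigma^2+\tau^2\operatorname{tr}\Sigma\big)\exp\big(-(2^b-1)e^{-\kappa}/4\big).
$$

*Proof.* Let $P=\mathcal N(0,\tau^2I)$ and $Q=\mathcal N(w,\tau^2\lambda(\Sigma+\lambda I)^{-1})$. Then $\mathrm{KL}(Q\|P)\le\kappa/2$ and $\mathbb E_Q\|g-\theta\|_\Sigma^2\le\Delta$. So the event $E=\{\|g-\theta\|_\Sigma^2\le2\Delta\}$ has $Q(E)\ge1/2$.

Data processing gives $\kappa/2\ge\frac12\ln(1/P(E))-\ln2$, and hence $P(E)\ge e^{-\kappa}/4$. If none of the last $2^b-1$ codewords lies in $E$, use the first codeword, which is independent of that event. ∎

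We also need to pass from sample error to population error. Let $V$ have $L=\lfloor n/2\rfloor$ independent $\mathcal N(0,\Sigma)$ columns, independent of the codebook. Suppose $b\le n/64$ and $\tau\le R$. Then any selected codeword $\widehat g$ satisfies

$$
\mathbb E\|\widehat g-\theta\|_\Sigma^2\le\frac2L\,\mathbb E\|V^\top(\widehat g-\theta)\|^2+O(1/n). \tag{B.9}
$$

Indeed, for each fixed $g$, a chi-square bound gives $\|V^\top(g-\theta)\|^2\ge\frac L2\|g-\theta\|_\Sigma^2$ except with probability $e^{-L/16}$. Summed over the codewords, the exceptions contribute at most $4R^22^be^{-L/16}=O(1/n)$.

**Proof of Theorem 3.3(2).** Abbreviate $\Psi,r,\gamma$ at $\lambda$, and assume $\Psi>0$, since otherwise the zero predictor is exact. In Lemma B.4 take

$$
b=\lceil5\gamma+3\rceil,\qquad\tau^2=\Psi/(\lambda r)\le R^2,\qquad w_i=\theta_i\mathbf 1\{s_i>\lambda\}.
$$

By hypothesis $b\le\min(B,n/64)$. We have $\Delta\le2\Psi$ and $\kappa\le r+\gamma\le2.45\gamma$. Since $s_i\le e^\gamma\min\{s_i,\lambda\}$, the prefactor of the exponential is at most $2e^\gamma\Psi$. The exponential is at most $e^{-\gamma}$. So the best codeword $g^*$ satisfies $\mathbb E\|g^*-\theta\|_\Sigma^2\le6\Psi$.

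Choose $\widehat g$ to minimize $\|V^\top(g-\widehat\theta)\|$ on the second half of the data, and predict the logit $\langle\widehat g,x_1\rangle$. Then

$$
\|V^\top(\widehat g-\theta)\|\le\|V^\top(g^*-\theta)\|+2\|V^\top(\widehat\theta-\theta)\|.
$$

Both $g^*$ and $\widehat\theta$ are independent of $V$. Now (B.9), Lemma B.3 and (B.1) finish the proof. ∎

**Proof of Proposition 4.1.** Split each codeword as $g=(g_s,g_0)$ into signal and noise coordinates, and write $\theta=(\theta_s,0)$. Put $\|w\|_p^2=\sum_ip_iw_i^2$. By choosing $c$ small, we make $b/m$ larger than any required constant. In particular $\tau\le R$.

*Step 1: a good codeword exists.* Apply Lemma B.4 on the signal coordinates, with $\lambda=T(m)/m$ and with $w$ equal to $\theta_s$ truncated to its first $m$ entries. Then $\lambda r(\lambda)\le2T(m)$, so $\Delta\le3R^2T(m)$.

By (B.4), $\gamma(\lambda)\le m+\sum_{i\le m}\ln(1+\Lambda p_i/p_m)\lesssim m$. Hence $\kappa\le b/4+O(m)\le b/2$. The remainder in Lemma B.4 is then doubly exponentially small in $b$, whereas $T(m)\gtrsim b^{-C}$. So the best codeword satisfies

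$$
\mathbb E\|g_s^*-\theta_s\|_p^2\lesssim T(m).
$$

*Step 2: the projection preserves the signal.* Let $X$ consist of $L\le d$ tokens that are independent of the codebook. Let $V$ be its signal rows and $\Xi$ its noise rows. With $\Pi=\Pi_X$ and $A=(I-\Pi)V^\top$,

$$
\Pi X^\top g-V^\top g_s=-Ag_s+\Pi\,\Xi^\top g_0. \tag{B.10}
$$

Put $G=V^\top V$ and $\delta=\|\Xi^\top\Xi-\nu I\|_{\rm op}$. Let $Z$ consist of the rows of $V$ beyond the $m$th. By Eckart–Young, $\sum_{j>m}\lambda_j(G)\le\|Z\|_F^2$.

If $L\le2m$, then $A=0$. Otherwise $\Pi$ is the top spectral projector of $X^\top X-\nu I$, a matrix within $\delta$ of $G$ in operator norm. The inequalities of Weyl and Ky Fan give

$$
\|A\|_{\rm op}^2\le\lambda_{2m+1}(G)+2\delta\le\|Z\|_F^2/m+2\delta,\qquad
\|A\|_F^2=\operatorname{tr}\big((I-\Pi)G\big)\le\|Z\|_F^2+4m\delta.
$$

Also $\|\Pi\,\Xi^\top\|_{\rm op}^2\le\nu+\delta$ and $\|\Pi\,\Xi^\top\|_F^2\le\min(2m,L)(\nu+\delta)$. Since $\tau^2\lesssim1$ and $\tau^2b\lesssim m$, (B.3) yields

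$$
\frac1L\,\mathbb E\max_g\|Ag_s\|^2\lesssim T(m)+\frac{\nu m}{\sqrt{Ld}},\qquad
\frac1L\,\mathbb E\max_g\|\Pi\,\Xi^\top g_0\|^2\lesssim\frac{\nu m}L. \tag{B.11}
$$

*Step 3: the encoder finds a good codeword.* Take $L=\lfloor n/2\rfloor$. Let $e_{\max}$ be the largest norm of (B.10) over the codebook. The rule (4.2) and the triangle inequality give

$$
\|V^\top(\widehat g_s-\theta_s)\|\le\|V^\top(g_s^*-\theta_s)\|+2e_{\max}+2\|X^\top(\widehat\theta-\theta)\|.
$$

Bound the three terms by Step 1, by (B.11), and by Lemma B.3 with (B.8), respectively. Then (B.9), applied on the signal coordinates, gives

$$
\mathbb E\|\widehat g_s-\theta_s\|_p^2\lesssim T(m)+m/n.
$$

*Step 4: the test block.* Now let $X$ be a fresh block, so that $L=K$. Its logit error vector is

$$
\Pi X^\top\widehat g-V^\top\theta_s=V^\top(\widehat g_s-\theta_s)-A\widehat g_s+\Pi\,\Xi^\top\widehat g_0.
$$

The eigenvalues of $X^\top X$ are almost surely distinct, so the entries of this vector are exchangeable. It suffices to bound its mean squared norm divided by $K$.

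Step 3 handles the first term. By (B.11) and $d\ge KB^2$, the second term contributes $\lesssim T(m)+\nu m/(KB)\le T(m)+m\varphi(m)$.

For the third term, rotating the noise coordinates preserves the law of $X$ and leaves $X^\top X$ unchanged. Since $\widehat g$ is independent of $X$,

$$
\mathbb E\|\Pi\,\Xi^\top\widehat g_0\|^2=\frac{\mathbb E\|\widehat g_0\|^2}d\,\mathbb E\|\Pi\,\Xi^\top\|_F^2\lesssim\tau^2\nu\min(m,K).
$$

Here we used $\mathbb E\max_g\|g_0\|^2\lesssim\tau^2(d+b)$. As $\tau^2\lesssim m/B+m/n$, this term contributes $\lesssim m\varphi(m)+m/n$. Finally, (B.1) converts squared logit error to excess cross-entropy. ∎

**Proof of the upper bound in Theorem 3.1.** Let $m_*$ minimize (3.1), and put $m=\lfloor cm_*\rfloor$, with $c$ from Proposition 4.1.

If $m_*>n$, the minimum is at least one. If $m=0$, it is bounded below by a constant, by (B.4). In both cases the zero predictor suffices. Otherwise $1\le m\le c\min(n,B)$, and $T(m)\lesssim T(m_*)$ by (B.4). Apply Proposition 4.1. ∎

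### B.5 Consequences

**The public-basis term.** Lemma B.2 gives $D_q(B)\gtrsim T(B)$. For the reverse bound, give $\frac12\log_2(p_i/p_m)$ bits to each $i\le m=\lfloor cB\rfloor$, with $c$ small. By (B.4), this allocation is feasible and has distortion $\lesssim T(m)\lesssim T(B)$.

**Proof of Corollary 3.2.** Here $T(m)\asymp(1+m)^{-\chi}$ for $m\le d/2$. Balancing $T(m)$ against $m/n$ gives the cutoff $n^{1/(1+\chi)}$. Balancing it against $m\varphi(m)=\min\{m/B,\,m^2/(BK)\}$ gives the cutoff $\max\{B^{1/(1+\chi)},(BK)^{1/(2+\chi)}\}$.

Both costs increase with $m$. So the minimum in (3.1) has the order of $T$ at the smallest of these two cutoffs and $B$. This is the stated rate. It has order $m_n^{-\chi}$ exactly when $B\gtrsim m_n$ and either $B\gtrsim n$ or $BK\gtrsim nm_n$. ∎

**Proof of Corollary 3.4.** If $\min(n,B)$ is bounded, the zero predictor gives both upper bounds. So for the upper bounds we may assume that it is large.

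For the first part, $\Psi(\lambda)\asymp\Phi(\lambda)$, $r(\lambda)\ge\min(d,\nu/\lambda)$ and $\gamma(\lambda)\le2/\lambda$. Apply Theorem 3.3(1) with $\lambda=c\nu/B$. Apply Theorem 3.3(2) with $\lambda=C/\min(n,B)$, and use (B.8). Concavity of $\Phi$ absorbs the constants.

For the second part, $r(\lambda)\gtrsim\min(N,\lambda^{-1/a})$ and $\gamma(\lambda)\lesssim\lambda^{-1/a}$ for $\lambda\le1$. For $\lambda\asymp B^{-a}$,

$$
\Psi(\lambda)\asymp B^{-a}\sum_{i\le B}i^{a-1-\chi}+B^{-\chi},
$$

which is the stated memory term. Theorem 3.3(1) with $\lambda=cB^{-a}$ gives the lower bound.

For the upper bound, take $\lambda=C\min(n,B)^{-a}$. If $n<B$, then $\Psi(\lambda)\le\Psi(C/n)\lesssim\Phi(1/n)$. Take $\ell=Cm_n^{-a}$, which is at least $C/n$ because $a\le1+\chi$. Then

$$
\mathcal E(n,\ell)\lesssim\sum_ii^{-1-\chi}e^{-c(m_n/i)^a}+\frac{m_n}n\lesssim n^{-\chi/(1+\chi)}.
$$

Theorem 3.3(2) completes the proof. ∎
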